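\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Prox}{Prox}

\title{Regularized Dual Decomposition on Randomly Perturbed Scenario Trees: Rates Independent of the Number of Scenarios and Polynomial in the Horizon}
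\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns nonsmooth convex multi-stage stochastic programs on an arbitrary finite scenario tree with $T$ stages. We assume bounded data, relatively complete recourse with a margin, and a smooth joint density for the linear costs and right-hand sides of all nodes. No strong convexity, polyhedrality or growth condition is assumed. We prove that Tikhonov regularization with parameter $\mu\le1$ changes the optimal policy and its multipliers by at most $C\mu$ in probability-weighted mean square. The constant $C$ is independent of the number and probabilities of the scenarios, and is polynomial in $T$, the node dimension, the data bounds and the inverse noise level. With constants of the same kind, $2k$ sweeps of a regularized and anchored variant of the single-loop minorized dual decomposition method give root-mean-square errors $O(k^{-1/2})$ in the policy and $O(k^{-3/2})$ in the KKT residual. Both exponents are optimal among methods built from such sweeps, with a fixed penalty, and convex combinations. If only the costs are random, $C$ can be exponential in $T$. The proof rests on an integration-by-parts identity that bounds the expected influence across an edge of the tree without multiplying sensitivities from stage to stage.
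\end{abstract}

\section{Introduction}

Multi-stage stochastic programming (MSP) \cite{SDR} models decisions that are taken in turn as uncertain data are revealed. Once the uncertainty is represented by a scenario tree, the model becomes a convex program whose size is typically exponential in the number of stages. We study problems of the form
\begin{equation}\label{MSP}
\begin{aligned}
\min_{x}\quad&\sum_{v\in\cV}p_v\big(\theta_v(x_v)+h_v(x_v)+c_v^\top x_v\big)\\
\text{s.t.}\quad&B_vx_{a(v)}+A_vx_v=b_v,\qquad v\in\cV,
\end{aligned}
\end{equation}
with the following ingredients.
\begin{itemize}[leftmargin=0.65cm]
\item \textbf{Scenario tree.} $\cV$ is a finite tree with root $o$ at stage $1$ and all leaves at stage $T$. Node $v$ has parent $a(v)$, probability $p_v>0$ and conditional probability $q_v=p_v/p_{a(v)}$. We have $p_o=1$, and the conditional probabilities of each group of siblings sum to one.
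\item \textbf{Functions and matrices.} Each $\theta_v$ is closed, proper and convex on $\R^d$, and includes the indicator of any set constraint. Each $h_v$ is convex with $L$-Lipschitz gradient. The matrices $A_v,B_v$ are $\ell\times d$, with $B_o=0$. We put $f_v=\theta_v+h_v$, $X_v=\operatorname{dom}\theta_v$ and $n=d+\ell$.
\item \textbf{Random data.} The vector $g=(c_v,b_v)_{v\in\cV}$ is random, with compact support $\Omega$. It is drawn once, and the solver sees the resulting instance. The symbol $\E$ always refers to this draw.
\end{itemize}
We use three assumptions, with constants $\Lambda\ge1$ and $\phi\ge1$.
\begin{enumerate}[label=(A\arabic*),leftmargin=1.2cm]
\item For all $v$, $x\in X_v$ and $g\in\Omega$, the numbers $|x|$, $|f_v(x)|$, $|c_v|$, $\|A_v\|$ and $\|B_v\|$ are at most $\Lambda$.
\item For all $v$, $x'\in X_{a(v)}$, $g\in\Omega$ and $|e|\le1/\Lambda$, some $x\in X_v$ satisfies $B_vx'+A_vx=b_v+e$. At the root the term $B_vx'$ is absent.
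\item The vector $g$ has a $C^4$ density $\rho$, and $\int|\partial^\alpha\rho|\le\phi^{|\alpha|}$ for all multi-indices with $|\alpha|\le4$.
\end{enumerate}
Assumption (A2) is relatively complete recourse with a margin. Assumption (A3) is a perturbation model in the spirit of smoothed analysis \cite{ST}. For example, let $g=\bar g+\delta\xi$ with $0<\delta\le1$. Here $\bar g$ is any bounded random vector, with arbitrary dependence between nodes, and $\xi$ is independent of $\bar g$ and has independent entries with density
\begin{equation}\label{rho0}
\rho_0(s)=\tfrac{693}{512}\max\{1-s^2,0\}^5 .
\end{equation}
Then (A3) holds with $\phi=\phi_0/\delta$ for an absolute constant $\phi_0$, whatever the size of the tree.

Splitting methods have been used for MSP at least since progressive hedging \cite{RW}. Luo, Sun, Yang and You \cite{LSYY} recently proposed the single-loop minorized dual decomposition (SL-MDD) method, which builds on the symmetric Gauss--Seidel (sGS) form of the alternating direction method of multipliers (ADMM) \cite{CST,LST}. They prove that its iterates converge, without a rate. In their first experiment the iteration count stays between $52$ and $59$ while $T$ grows from $3$ to $5$ and the number of scenarios from $1600$ to $2.56$ million. This raises the question of whether a single-loop method can provably find the optimal decisions at a speed that is unaffected by the number of scenarios and only mildly affected by the horizon.

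The general theory does not answer this question. Halpern's iteration gives a Karush--Kuhn--Tucker (KKT) residual of order $1/k$ \cite{Lieder,SYZZ}, and this order is optimal for general monotone inclusions of large dimension \cite{PR}. The iterates of a splitting method can converge arbitrarily slowly \cite{DY}. Linear rates hold under error bounds \cite{HSZ}, but their constants depend on the entire instance. In probability-weighted norms, the objective gap can be bounded independently of the size of the tree \cite{ZJ,CCG}, but a small gap does not locate the optimal policy.

Randomness is known to help in related settings. Polynomial bounds hold for first-order methods on perturbed matrix games \cite{AS} and on random linear programs \cite{Xiong}. These results require a random matrix, and their bounds grow with the total dimension, which for \eqref{MSP} is $n|\cV|$. Dey, Molinaro and Xu \cite{DMX} analyze dual decomposition on random two-stage binary packing programs. The estimate closest in form to ours is the $O(\mu^{1/2})$ regularization error for bang-bang control problems \cite{WW}, which is derived from an assumed nondegeneracy of the optimal adjoint state.

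The difficulty specific to many stages is amplification. An error at a node changes the right-hand sides of its children, and a stage-by-stage estimate loses a constant factor each time. We show that this exponential loss really occurs when only the costs are random. We also show that it disappears when both costs and right-hand sides are random. Our contributions are the following.
\begin{itemize}[leftmargin=0.65cm]
\item Under (A1)--(A3), the regularized primal--dual solution $z_\mu$ and the least-norm KKT point $z^*$ satisfy
\[
\E\|z_\mu-z^*\|^2\le C\mu\quad(0<\mu\le1),\qquad C=O(T^8n^3\Lambda^{17}\phi^3),
\]
on every scenario tree (Theorem~\ref{thm:path}). As a consequence, optimal policies are H\"older stable in mean square with exponent $1/3$ at every horizon (Corollary~\ref{cor:stab}).
\item Under the same assumptions, a regularized and anchored variant of SL-MDD reaches root-mean-square policy error $\varepsilon$ in $O(\varepsilon^{-2})$ sweeps, and root-mean-square KKT residual $\varepsilon$ in $O(\varepsilon^{-2/3})$ sweeps (Theorem~\ref{thm:rate}). The constants are independent of the number of scenarios and polynomial in $T$. To our knowledge, no earlier rate for the policy has both properties without a growth condition.
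\item The exponents are sharp for methods built from these sweeps, with a fixed penalty, and convex combinations. Plain SL-MDD with unit parameters does not attain the residual rate. With deterministic right-hand sides, the constant $C$ can be as large as $2^{T-8}$ (Section~\ref{sec:sharp}).
\end{itemize}

The main new tool is Proposition~\ref{prop:edge}. It bounds the expected influence between the two sides of an edge by the \emph{sizes} of the quantities involved, with no reference to their derivatives. Its ingredients are classical: averaging a monotone response over the noise, as in Wegner's estimate \cite{Wegner}; the area formula for monotone maps \cite{AA}; and the Piola identity \cite{Evans}. The algorithmic devices are also known. They are iterative regularization \cite{BG}, Halpern's iteration \cite{Halpern}, and the primal--dual metric used in \cite{SCMR}.

Section~\ref{sec:alg} describes the method, and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:sharp} gives the lower bounds, and Section~\ref{sec:concl} discusses what remains open.

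\medskip
\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$. For vectors indexed by the tree we use $\langle x,x'\rangle=\sum_vp_vx_v^\top x'_v$, with norm $\|\cdot\|$ and adjoint ${}^*$. For a positive definite operator $\cP$, $\|z\|_\cP^2=\langle z,\cP z\rangle$. The subtree rooted at $v$ is $[v]$. Note that $\sum_{w\in[v]}p_w\le Tp_v$ and $\sum_vp_v=T$. The maps $\partial\theta$, $\nabla h$ and $\Prox_{\sigma\theta}=(I+\sigma\partial\theta)^{-1}$ act node by node. The adjugate of a square matrix $G$ is $\adj G$.

\section{The regularized single-loop dual decomposition method}\label{sec:alg}

We first define a sweep and the algorithm, and then derive the deterministic properties of a sweep.

\subsection{Construction of the method}

Let $(\cA_0x)_v=A_vx_v$, $(\cB x)_v=B_vx_{a(v)}$ and $\cA=\cA_0+\cB$. By (A1), and because conditional probabilities sum to one, $\|\cA_0\|\le\Lambda$ and $\|\cB\|\le\Lambda$. For $z=(x,y)$ and $\mu\ge0$, define
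\[
\cL_\mu(z)=\sum_vp_vf_v(x_v)+\langle c,x\rangle-\langle y,\cA x-b\rangle+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2 .
\]
Then $\cL_0$ is the Lagrangian of \eqref{MSP}. Its saddle points are the zeros of the maximal monotone operator
\[
\cM(z)=\big(\partial\theta(x)+\nabla h(x)+c-\cA^*y,\ \cA x-b\big),
\]
and the KKT residual is $\res(z)=\operatorname{dist}(0,\cM(z))$.

Fix a penalty $\sigma>0$ with $\sigma L\le1$, and put
\[
\cD=\sigma(I+\cA_0\cA_0^*+\cB\cB^*),\qquad \cU=\sigma\cA_0\cB^*,\qquad
\cN=(\cD+\cU^*)\cD^{-1}(\cD+\cU).
\]
The operators $\cD$ and $\cU$ are the stage-wise diagonal and upper parts of $\sigma(I+\cA\cA^*)$, and $\cN$ is the corresponding sGS preconditioner. A \emph{sweep} is the map $\cF_\mu:(x,y)\mapsto(x^+,y^+)$ given by
\begin{equation}\label{sweep}
\begin{aligned}
y^+&=y-\cN^{-1}(\cA x-b+\mu y),\\
\bar x&=x+\sigma\cA^*(y^+-y),\\
x^+&=\Prox_{\sigma\theta}\big(\bar x+\sigma(\cA^*y^+-\nabla h(\bar x)-c-\mu x)\big).
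\end{aligned}
\end{equation}
Algorithm~\ref{alg} performs $k$ sweeps with decreasing regularization, followed by $k$ unregularized sweeps anchored at the result. It uses the constant
\[
M=2/\sigma+11\sigma\Lambda^2\ge1
\]
and needs no information about the density $\rho$.

\begin{algorithm}[ht]
\caption{Regularized and anchored SL-MDD for problem \eqref{MSP}}\label{alg}
\begin{algorithmic}
\STATE Choose $k\ge1$ and set $z^0=0$.
\STATE \textbf{Step 1:} For $j=0,\dots,k-1$, compute $z^{j+1}=\cF_{\mu_j}(z^j)$, where $\mu_j=4M/(j+8M^2)$.
\STATE \textbf{Step 2:} Set $\zeta^0=z^k$. For $j=0,\dots,k-2$, compute $\zeta^{j+1}=\frac1{j+2}\zeta^0+\frac{j+1}{j+2}\cF_0(\zeta^j)$.
\STATE \textbf{Step 3:} Return $\hat z^k=\cF_0(\zeta^{k-1})$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:slmdd}
Take SL-MDD \cite{LSYY} with step-length $\tau=1$, linear minorants ($Q=0$), and the set constraints absorbed into $\theta$. Eliminating the multiplier of $\theta$ by Moreau's identity gives \eqref{sweep} with $\mu=0$ and with the term $I$ omitted from $\cD$. The point $\bar x$ is the one at which the minorant is built. Our extra proximal term removes the need for $A_v$ to have full row rank.
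\end{remark}

\subsection{Computational structure and contraction of a sweep}

Applying $\cN^{-1}$ takes one forward and one backward pass over the stages. The operator $\cD$ couples only siblings, and on each group of siblings it is block diagonal plus a term of rank at most $d$. It can therefore be inverted by the Woodbury formula, as in \cite[Lemma 2.2]{LSYY}. After a single factorization costing $O(n^3)$ per node, a sweep costs one proximal mapping, one gradient and $O(n^2)$ further operations per node.

Define
\[
\cP=\begin{pmatrix}\sigma^{-1}I&-\cA^*\\-\cA&\cN\end{pmatrix}.
\]

\begin{lemma}\label{lem:sweep}
Assume (A1). For all $z,z'$ and $0\le\mu\le1/(2M)$,
\begin{gather}
M^{-1}\|z\|^2\le\|z\|_\cP^2\le M\|z\|^2,\label{equiv}\\
\|\cF_\mu(z)-\cF_\mu(z')\|_\cP\le\Big(1-\frac{\mu}{2M}\Big)\|z-z'\|_\cP,\label{contr}\\
\res(\cF_0(z))\le2\sqrt M\,\|z-\cF_0(z)\|_\cP.\label{resid}
\end{gather}
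Every zero of $\cM+\mu I$ is a fixed point of $\cF_\mu$.
\end{lemma}

\begin{proof}
We have $\cN-\sigma\cA\cA^*=\sigma I+\cU^*\cD^{-1}\cU$. Since $\sigma\cA_0^*\cD^{-1}\cA_0\preceq I$, this operator lies between $\sigma I$ and $\sigma(1+\Lambda^2)I$. Together with $\|\cA\|\le2\Lambda$, the identity
\begin{equation}\label{Pnorm}
\|z\|_\cP^2=\sigma^{-1}\|x-\sigma\cA^*y\|^2+\langle y,(\cN-\sigma\cA\cA^*)y\rangle
\end{equation}
gives $\|z\|_\cP^2\le2\sigma^{-1}\|x\|^2+\sigma(1+9\Lambda^2)\|y\|^2$. It also gives
\[
\|z\|^2\le2\|x-\sigma\cA^*y\|^2+(1+8\sigma^2\Lambda^2)\|y\|^2\le M\|z\|_\cP^2 .
\]
This proves \eqref{equiv}.

With $z^+=\cF_\mu(z)$, the sweep can be rewritten as
\begin{equation}\label{incl}
\cP(z-z^+)-\mu z\in\big(\partial\theta(x^+)+\nabla h(\bar x)+c-\cA^*y^+,\ \cA x^+-b\big),
\end{equation}
where
\begin{equation}\label{xbar}
\bar x-x^+=(x-x^+)-\sigma\cA^*(y-y^+).
\end{equation}
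Let $\delta$ denote the difference between the sweeps started at $z$ and at $z'$, and put $e=\delta z-\delta z^+$. By cocoercivity of $\nabla h$, \eqref{xbar} and \eqref{Pnorm},
\[
\langle\delta\nabla h(\bar x),\delta x^+\rangle\ge-\tfrac L4\|\delta\bar x-\delta x^+\|^2\ge-\tfrac14\|e\|_\cP^2 .
\]
Also $2\langle\delta z,\delta z^+\rangle\ge\|\delta z\|^2-\|e\|^2$. Monotonicity of $\partial\theta$ in \eqref{incl} now yields
\[
\|\delta z\|_\cP^2-\|\delta z^+\|_\cP^2-\|e\|_\cP^2
=2\langle\cP e,\delta z^+\rangle
\ge-\tfrac12\|e\|_\cP^2+\mu\|\delta z\|^2-\mu\|e\|^2 .
\]
Since $\mu\|e\|^2\le\frac12\|e\|_\cP^2$, we obtain $\|\delta z^+\|_\cP^2\le(1-\mu/M)\|\delta z\|_\cP^2$, which implies \eqref{contr}.

For $\mu=0$, \eqref{incl} shows that $\cP(z-z^+)+(\nabla h(x^+)-\nabla h(\bar x),0)\in\cM(z^+)$. The norm of this vector is at most $(\sqrt M+L\sqrt\sigma)\|z-z^+\|_\cP$, and $L\sqrt\sigma\le\sigma^{-1/2}\le\sqrt M$. This proves \eqref{resid}. The last assertion follows by substitution in \eqref{sweep}.
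\end{proof}

\section{Convergence analysis}\label{sec:conv}

For $\mu>0$, let $z_\mu=z_\mu(g)$ be the unique zero of $\cM+\mu I$. Step 1 of Algorithm~\ref{alg} follows this path, so our main task is to bound how far the path moves. Throughout this section,
\begin{equation}\label{const}
R=6T\Lambda^3,\qquad \Gamma=5n^3\Lambda^2R\phi^3,\qquad C=12\,T^3n^3\Lambda^2R^5\phi^3 .
\end{equation}

\subsection{The regularization path}

For two data vectors with difference $\delta g=(\delta c,\delta b)$, monotonicity gives
\begin{equation}\label{lip}
\mu\|\delta z_\mu\|^2\le\langle\delta b,\delta y_\mu\rangle-\langle\delta c,\delta x_\mu\rangle,
\qquad\text{and hence}\qquad\|\delta z_\mu\|\le\|\delta g\|/\mu .
\end{equation}

\begin{lemma}\label{lem:path}
Assume (A1) and (A2), and let $g\in\Omega$ and $0<\nu<\mu\le1$. Then $|x_{\mu,v}|$ and $|y_{\mu,v}|$ are at most $5T\Lambda^3$ at every node, and
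\begin{equation}\label{mono}
\|z_\mu-z_\nu\|^2\le\frac{\mu-\nu}{\mu+\nu}\big(\|z_\nu\|^2-\|z_\mu\|^2\big).
\end{equation}
As $\mu\downarrow0$, $z_\mu$ converges to the KKT point $z^*$ of least norm.
\end{lemma}

\begin{proof}
Write $z_\mu=(x,y)$. The bound on $x_v$ follows from (A1). Let $y_v\ne0$. Using (A2) successively down the subtree $[v]$, choose $\tilde x$ with $\tilde x_w\in X_w$ for all $w$ such that $\tilde x=x$ outside $[v]$, and
\[
(\cA\tilde x-b)_v=\frac{y_v}{\Lambda|y_v|},\qquad(\cA\tilde x-b)_w=0\quad\text{for }w\in[v]\setminus\{v\}.
\]
The constraints outside $[v]$ are unaffected, and $\cA x-b=-\mu y$. Therefore
\[
\langle y,\cA\tilde x-\cA x\rangle=p_v|y_v|/\Lambda+\mu\sum_{w\in[v]}p_w|y_w|^2\ge p_v|y_v|/\Lambda .
\]
The function $f_w+c_w^\top(\cdot)+\frac\mu2|\cdot|^2$ varies by at most $5\Lambda^2$ on $X_w$. As $x$ minimizes $\cL_\mu(\cdot,y)$,
\[
0\le\cL_\mu(\tilde x,y)-\cL_\mu(x,y)\le5\Lambda^2Tp_v-p_v|y_v|/\Lambda .
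\]
This proves the bound on $y_v$.

Monotonicity of $\cM$ gives $\langle\mu z_\mu-\nu z_\nu,z_\mu-z_\nu\rangle\le0$, which rearranges to \eqref{mono}. Thus $\|z_\mu\|$ is monotone and bounded, and $z_\mu$ is Cauchy as $\mu\downarrow0$. Its limit is a zero of $\cM$ because the graph of $\cM$ is closed. The same inequality with $\nu=0$ shows that $\|z_\mu\|\le\|\bar z\|$ for every zero $\bar z$ of $\cM$.
\end{proof}

By \eqref{mono}, it suffices to show that the scalar function $\mu\mapsto\E\|z_\mu\|^2$ is Lipschitz.

\subsection{Expected sensitivity across an edge}\label{sec:edge}

In this subsection $\mu>0$ is fixed and we write $z(g)=z_\mu(g)$. We work under the following hypothesis, which will later be arranged by approximation.
\begin{enumerate}[label=(S),leftmargin=1.2cm]
\item Each $f_v$ is a finite convex $C^\infty$ function, $\|B_v\|\le\Lambda$, assumption (A3) holds, and $|x_v(g)|,|y_v(g)|\le R$ for all $v$ and all $g\in\Omega$.
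\end{enumerate}
Gradients and Hessians are now taken in the ordinary Euclidean coordinates. Let $H=\nabla^2\cL_\mu(z(g))$. This matrix is symmetric, its $xx$ block is positive definite, and its $yy$ block is negative definite. By Schur complementation, $H$ is invertible and the diagonal blocks of $H^{-1}$ have the same signs. Hence $z(g)$ is $C^\infty$, and differentiating $\nabla\cL_\mu=0$ gives
\[
\frac{\partial z_v}{\partial g_w}=-p_w(H^{-1})_{vw},\qquad z_v=(x_v,y_v),\quad g_w=(c_w,b_w).
\]
In particular, for every node $v$ and every child $w$ of a node $u$,
\begin{equation}\label{signs}
\frac{\partial x_v}{\partial c_v}\prec0,\qquad
\frac{\partial y_v}{\partial b_v}\succ0,\qquad
q_w\frac{\partial y_w}{\partial c_u}=\Big(\frac{\partial x_u}{\partial b_w}\Big)^{\!\top},
\end{equation}
where the first two matrices are symmetric. These derivatives can be of order $1/\mu$. Their averages, however, are bounded independently of $\mu$.

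\begin{lemma}\label{lem:local}
Assume (S). Let $\varphi$ be a partial derivative of $\rho$ of order $m\in\{0,1,2\}$. Let $G$ be an entry of $\partial x_v/\partial c_v$, of $\partial y_v/\partial b_v$ or of $\partial x_{a(v)}/\partial b_v$. Then $\int|\varphi G|\,dg\le R\phi^{m+1}$.
\end{lemma}

\begin{proof}
First let $G=\partial z_i/\partial g_i$ be a diagonal entry of one of the first two matrices. On a line parallel to the $g_i$ axis, $z_i$ is monotone, and $|z_i|\le R$ wherever $\varphi\neq0$. On this line,
\[
\int|\varphi G|\,dg_i\le2R\sup|\varphi|\le R\int|\partial_i\varphi|\,dg_i .
\]
Integrating over the other coordinates proves the claim. An off-diagonal entry of a definite matrix is at most, in absolute value, the mean of the absolute values of two diagonal entries. This settles the first two matrices.

Now let $u=a(v)$ and $G=\partial x_{u,i}/\partial b_{v,j}$. Fix all other data and consider the planar map $(c_{u,i},b_{v,j})\mapsto(x_{u,i},y_{v,j})$. If two points have the same image, then $\delta z=0$ by \eqref{lip}. The equation $\nabla\cL_\mu(z)=0$ determines $g$ from $z$, so the map is injective. By \eqref{signs}, the absolute value of its Jacobian determinant is
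\[
\Big|\frac{\partial x_{u,i}}{\partial c_{u,i}}\Big|\,\frac{\partial y_{v,j}}{\partial b_{v,j}}+\frac{G^2}{q_v}\ \ge\ G^2 .
\]
It maps the set $\{\varphi\ne0\}$ into $[-R,R]^2$. Let $\partial_1,\partial_2$ denote the derivatives in this plane. Changing variables gives
\[
\iint|\varphi|G^2\le4R^2\sup|\varphi|\le R^2\iint|\partial_1\partial_2\varphi| .
\]
Hence $\int|\varphi|G^2\,dg\le R^2\phi^{m+2}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

For smooth real functions $U,W$ of $z$, define the symmetric bilinear form
\[
\chi(U,W)=\nabla U(z(g))^\top H^{-1}\nabla W(z(g)).
\]
If $sU$ is added to $\cL_\mu$, then $-\chi(U,W)$ is the derivative at $s=0$ of the value of $W$ at the stationary point. Put $|U|_\Omega=\sup_{g\in\Omega}|U(z(g))|$.

We shall use the Piola identity \cite[Section 8.1.4]{Evans}: every $C^2$ map $F:\R^m\to\R^m$ satisfies
\begin{equation}\label{piola}
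\sum_i\partial_i(\adj DF)_{ik}=0,\qquad k=1,\dots,m .
\end{equation}

\begin{proposition}\label{prop:edge}
Assume (S), and let $w$ be a child of $u$. Suppose that $U$ depends only on the variables of the subtree $[w]$, and that $W$ depends only on the remaining variables. Then
\[
|\E\,\chi(U,W)|\le\frac{\Gamma}{p_u}\,|U|_\Omega\,|W|_\Omega .
\]
\end{proposition}

\begin{proof}
Write $B=B_w$ and $q=q_w$. Until the last step, fix all data except $(b_w,c_u)$.

\emph{Step 1: cutting the edge.} The stationarity equations of the nodes in $[w]$ involve the other nodes only through $\beta=b_w-Bx_u$. The remaining equations involve $[w]$ only through $\gamma=c_u-qB^\top y_w$. Regard $\beta\in\R^\ell$ and $\gamma\in\R^d$ as free parameters. Each of the two systems is the stationarity system of a smooth strongly convex--concave function. They therefore have unique smooth solutions $z_{\rm in}(\beta)$ and $z_{\rm out}(\gamma)$. Let $Y(\beta)$ be the component $y_w$ of the first, and $X(\gamma)$ the component $x_u$ of the second.

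Let $H_{\rm in}$ and $H_{\rm out}$ be the corresponding diagonal blocks of $H$. They have the same sign structure as $H$. Let $E_y$ and $E_x$ be the coordinate embeddings of $y_w$ and $x_u$. Then
\[
H=\begin{pmatrix}H_{\rm in}&-p_wE_yBE_x^\top\\-p_wE_xB^\top E_y^\top&H_{\rm out}\end{pmatrix}.
\]
Put $\tilde U(\beta)=U(z_{\rm in}(\beta))$ and $\tilde W(\gamma)=W(z_{\rm out}(\gamma))$. Implicit differentiation gives
\begin{align*}
Y'&=-p_wE_y^\top H_{\rm in}^{-1}E_y\succ0,&\nabla\tilde U&=-p_wE_y^\top H_{\rm in}^{-1}\nabla U,\\
X'&=-p_uE_x^\top H_{\rm out}^{-1}E_x\prec0,&\nabla\tilde W&=-p_uE_x^\top H_{\rm out}^{-1}\nabla W.
\end{align*}
The pair $(z_{\rm in}(\beta),z_{\rm out}(\gamma))$ solves the full system with data
\[
(b_w,c_u)=\Theta(\beta,\gamma):=\big(\beta+BX(\gamma),\ \gamma+qB^\top Y(\beta)\big).
\]
Conversely, the solution of the full system determines $(\beta,\gamma)$ smoothly from $(b_w,c_u)$. Thus $\Theta$ is a diffeomorphism of $\R^n$. Its Jacobian determinant is
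\[
\Delta=\det(I-qB^\top Y'BX'),
\]
which is positive because a product of two positive semidefinite matrices has nonnegative eigenvalues. Let $S=(I-qB^\top Y'BX')^{-1}$.

\emph{Step 2: a formula for $\chi$.} Solve $H(s_{\rm in},s_{\rm out})=(\nabla U,0)$, and put $\eta=E_y^\top s_{\rm in}$ and $\xi=E_x^\top s_{\rm out}$. The two block rows give
\[
s_{\rm out}=p_wH_{\rm out}^{-1}E_xB^\top\eta,\qquad
\xi=-qX'B^\top\eta,\qquad
\eta=-\nabla\tilde U/p_w-Y'B\xi .
\]
Hence $B^\top\eta=-SB^\top\nabla\tilde U/p_w$, and
\begin{equation}\label{chi}
\chi(U,W)=\nabla W^\top s_{\rm out}=-q\,\nabla\tilde W^\top B^\top\eta
=p_u^{-1}\,\nabla\tilde W^\top SB^\top\nabla\tilde U .
\end{equation}

\emph{Step 3: integration by parts on both sides.} Let $J=\Delta SB^\top$. By the symmetry of $X'$ and $Y'$ and Sylvester's determinant identity,
\[
J=\adj(I-qB^\top Y'BX')\,B^\top,\qquad J^\top=\adj(I-qBX'B^\top Y')\,B .
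\]
For fixed $\beta$, the first adjugate is that of the Jacobian of $\gamma\mapsto\gamma-qB^\top Y'(\beta)BX(\gamma)$. For fixed $\gamma$, the second is that of the Jacobian of $\beta\mapsto\beta-qBX'(\gamma)B^\top Y(\beta)$. By \eqref{piola}, $J$ is divergence free in each variable:
\begin{equation}\label{divfree}
\sum_i\partial_{\gamma_i}J_{ij}=0\ \text{ for all }j,\qquad\sum_j\partial_{\beta_j}J_{ij}=0\ \text{ for all }i .
\end{equation}
The function $\tilde\rho=\rho\circ\Theta$ has compact support. We insert \eqref{chi}, change variables, and integrate by parts first in $\gamma$ and then in $\beta$. By \eqref{divfree}, no derivative of $J$ remains:
\begin{equation}\label{ibp}
\begin{aligned}
p_u\int\rho\,\chi(U,W)\,db_w\,dc_u
&=\int\tilde\rho\sum_{i,j}\partial_{\gamma_i}\tilde W\,J_{ij}\,\partial_{\beta_j}\tilde U\,d\beta\,d\gamma\\
&=\int\tilde U\tilde W\sum_{i,j}J_{ij}\,\partial_{\gamma_i}\partial_{\beta_j}\tilde\rho\;d\beta\,d\gamma .
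\end{aligned}
\end{equation}

\emph{Step 4: return to the data.} The map $\Theta$ is the sum of a function of $\beta$ and a function of $\gamma$, so its mixed second derivatives vanish. With $k,l$ running over the coordinates of $(b_w,c_u)$, the chain rule gives
\[
\sum_{i,j}J_{ij}\,\partial_{\gamma_i}\partial_{\beta_j}\tilde\rho
=\Delta\sum_{k,l}Z_{kl}\,(\partial_k\partial_l\rho)\circ\Theta,\qquad
Z=\begin{pmatrix}BX'\\I\end{pmatrix}SB^\top\begin{pmatrix}I&qY'B\end{pmatrix}.
\]
Differentiating $\Theta(\beta,\gamma)=(b_w,c_u)$ gives $d\gamma=S(dc_u-qB^\top Y'db_w)$. Since $x_u=X(\gamma)$ and $qB^\top y_w=c_u-\gamma$, we find
\[
\frac{\partial x_u}{\partial c_u}=X'S,\qquad
K:=\frac{\partial x_u}{\partial b_w}=-qX'SB^\top Y',\qquad
B^\top\frac{\partial y_w}{\partial b_w}=SB^\top Y'.
\]
Using \eqref{signs}, we also find $I-S=qB^\top\partial y_w/\partial c_u=B^\top K^\top$. Therefore
\begin{equation}\label{Z}
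Z=\begin{pmatrix}
B\,\dfrac{\partial x_u}{\partial c_u}\,B^\top&-BKB\\[2ex]
B^\top-B^\top K^\top B^\top&\ q\,B^\top\dfrac{\partial y_w}{\partial b_w}\,B
\end{pmatrix}.
\end{equation}
Changing variables back in \eqref{ibp} and integrating over the remaining data yields the identity
\begin{equation}\label{identity}
p_u\,\E\,\chi(U,W)=\int U(z(g))\,W(z(g))\sum_{k,l}Z_{kl}\,\partial_k\partial_l\rho\;dg .
\end{equation}
Let $\kappa=\sum_{k,i}|B_{ki}|\le n^{3/2}\Lambda$. The matrix \eqref{Z} consists of the constant term $B^\top$ and four terms in which a matrix from Lemma~\ref{lem:local} stands between two factors $B$ or $B^\top$. That lemma, with $m=2$, gives
\[
\int\sum_{k,l}|Z_{kl}\,\partial_k\partial_l\rho|\,dg\le\kappa\phi^2+4\kappa^2R\phi^3\le\Gamma .
\]
The integrand in \eqref{identity} vanishes outside $\Omega$, so the proposition follows.
\end{proof}

\subsection{Rates for the path and for the method}

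We now sum Proposition~\ref{prop:edge} over the tree, assigning each pair of nodes to their last common ancestor.

\begin{theorem}\label{thm:path}
Assume (A1)--(A3), and let $C$ be given by \eqref{const}. For $0<\nu<\mu\le1$,
\begin{equation}\label{pathrate}
\E\|z_\mu-z_\nu\|^2\le C\,\frac{(\mu-\nu)^2}{\mu+\nu},\qquad
\E\|z_\mu-z^*\|^2\le C\mu .
\end{equation}
\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{normlip}
\E\|z_\nu\|^2-\E\|z_\mu\|^2\le C(\mu-\nu).
\end{equation}
The first claim then follows from \eqref{mono}. The second follows by letting $\nu\downarrow0$, using Lemma~\ref{lem:path} and dominated convergence.

\emph{The smooth case.} Suppose that (S) holds for every regularization parameter in $[\nu,1]$. Let $\Phi=\frac12\|x\|^2$ and $\Psi=\frac12\|y\|^2$. Since $\cL_\mu=\cL_0+\mu(\Phi-\Psi)$, we have $dz_\mu/d\mu=-H^{-1}\nabla(\Phi-\Psi)$. By the symmetry of $\chi$,
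\begin{equation}\label{deriv}
-\frac d{d\mu}\|z_\mu\|^2=2\chi(\Phi+\Psi,\Phi-\Psi)=2\chi(\Phi,\Phi)-2\chi(\Psi,\Psi).
\end{equation}
Put $\Phi_v=\frac12p_v|x_v|^2$ and $\Phi_{[v]}=\sum_{w\in[v]}\Phi_w$. For a child $w$ of $u$, let
\[
W_w=2\Phi_u+\sum_{w'\ne w,\ a(w')=u}\Phi_{[w']} .
\]
Expanding $\Phi_{[u]}=\Phi_u+\sum_{a(w)=u}\Phi_{[w]}$ gives
\[
\chi(\Phi_{[u]},\Phi_{[u]})=\chi(\Phi_u,\Phi_u)+\sum_{a(w)=u}\Big(\chi(\Phi_{[w]},\Phi_{[w]})+\chi(\Phi_{[w]},W_w)\Big).
\]
Summing over $u$ and cancelling, we get
\begin{equation}\label{lca}
\chi(\Phi,\Phi)=\sum_u\chi(\Phi_u,\Phi_u)+\sum_{w\ne o}\chi(\Phi_{[w]},W_w).
\end{equation}
For the first sum,
\[
0\le\chi(\Phi_u,\Phi_u)=-p_u\,x_u^\top\frac{\partial x_u}{\partial c_u}x_u\le p_uR^2\Big|\operatorname{tr}\frac{\partial x_u}{\partial c_u}\Big| .
\]
By Lemma~\ref{lem:local} with $m=0$, its expectation is at most $p_udR^3\phi$.

For the second sum, $W_w$ does not involve the variables of $[w]$, and
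\[
|\Phi_{[w]}|_\Omega\le\tfrac12p_wTR^2,\qquad|W_w|_\Omega\le p_{a(w)}TR^2 .
\]
Proposition~\ref{prop:edge} gives $|\E\,\chi(\Phi_{[w]},W_w)|\le\frac12p_wT^2R^4\Gamma$. Since $\sum_vp_v=T$, \eqref{lca} yields
\[
|\E\,\chi(\Phi,\Phi)|\le TdR^3\phi+\tfrac12T^3R^4\Gamma .
\]
The same argument applies to $\Psi$, with $\partial y_u/\partial b_u$ in the first sum and $\ell$ in place of $d$. The expectation of \eqref{deriv} is therefore at most $2TnR^3\phi+2T^3R^4\Gamma\le C$. Integration proves \eqref{normlip}.

\emph{The general case.} For $\lambda>0$, let $f_v^\lambda$ be the Moreau envelope of $f_v$. Let $\tilde f_v$ be its convolution with a smooth probability density supported in the ball of radius $\lambda^2$. Then $\tilde f_v$ is convex and $C^\infty$, and $|\nabla\tilde f_v-\nabla f_v^\lambda|\le\lambda$ everywhere. Let $\tilde z_\mu$ be the regularized solution for the functions $\tilde f_v$.

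The vector $s=\cA^*y_\mu-c-\mu x_\mu$ satisfies $s_v\in\partial f_v(x_{\mu,v})$, so $\nabla f_v^\lambda(x_{\mu,v}+\lambda s_v)=s_v$. By Lemma~\ref{lem:path}, $s$ is bounded for $(g,\mu)\in\Omega\times[\nu,1]$. Hence $(x_\mu+\lambda s,y_\mu)$ solves the smoothed regularized system up to a residual $O(\lambda)$, uniformly on this set. By strong monotonicity, $\tilde z_\mu\to z_\mu$ uniformly there as $\lambda\downarrow0$. The tree is finite and $5T\Lambda^3<R$, so (S) holds for the smoothed problem when $\lambda$ is small. Apply \eqref{normlip} to it and let $\lambda\downarrow0$.
\end{proof}

Quantitative stability of optimal policies is usually derived from an assumed growth condition; see, for example, \cite[Theorem 5.3]{YCX}. Theorem~\ref{thm:path} provides it without one.

\begin{corollary}\label{cor:stab}
Let $g,g'$ be random data vectors for the same tree, functions and matrices, with an arbitrary joint law. If each of them satisfies (A1)--(A3), then
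\[
\big(\E\|z^*(g)-z^*(g')\|^2\big)^{1/2}\le3(C\eta)^{1/3},\qquad\text{where }\eta=\big(\E\|g-g'\|^2\big)^{1/2}.
\]
\end{corollary}

\begin{proof}
By \eqref{pathrate} and \eqref{lip}, the left side is at most $2\sqrt{C\mu}+\eta/\mu$ for every $\mu\in(0,1]$. If $0<\eta^2\le C$, take $\mu=(\eta^2/C)^{1/3}$. If $\eta^2>C$, use $\|z^*\|^2\le2TR^2\le C$. The case $\eta=0$ is trivial.
\end{proof}

We can now state the rates of the method.

\begin{theorem}\label{thm:rate}
Assume (A1)--(A3) and $\sigma L\le1$. Let $C_1=16M^4C$, and let $\mathrm{val}$ be the optimal value of \eqref{MSP}. For every $k\ge1$, Algorithm~\ref{alg} uses $2k$ sweeps, and its output satisfies
\[
\E\|\hat z^k-z^*\|^2\le\frac{C_1}{k},\qquad
\E\res(\hat z^k)^2\le\frac{16C_1}{k^3},\qquad
\E\big|\cL_0(\hat z^k)-\mathrm{val}\big|\le\frac{4C_1}{k^2}.
\]
\end{theorem}

\begin{proof}
Put $s_j=j+8M^2$, $D=2M^{3/2}\sqrt C$ and $e_j=(\E\|z^j-z_{\mu_j}\|_\cP^2)^{1/2}$, where $\mu_j=4M/s_j\le1/(2M)$. We claim that $e_j\le Ds_j^{-1/2}$.

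For $j=0$ this follows from $e_0^2\le2MTR^2$ and $C\ge4TR^2$. Suppose that it holds for $j$, and write $s=s_j$. By Lemma~\ref{lem:sweep}, the sweep $\cF_{\mu_j}$ fixes $z_{\mu_j}$ and contracts by the factor $1-2/s$. Since $\mu_j-\mu_{j+1}=\mu_j/(s+1)$, Theorem~\ref{thm:path} and \eqref{equiv} give
\[
\big(\E\|z_{\mu_j}-z_{\mu_{j+1}}\|_\cP^2\big)^{1/2}\le\frac{\sqrt{MC\mu_j}}{s+1}\le Ds^{-3/2}.
\]
Thus $e_{j+1}\le Ds^{-1/2}(1-1/s)\le D(s+1)^{-1/2}$, which proves the claim.

Theorem~\ref{thm:path} also gives $\E\|z_{\mu_k}-z^*\|_\cP^2\le MC\mu_k\le D^2/s_k$. Hence
\begin{equation}\label{phase1}
\E\|z^k-z^*\|_\cP^2\le\frac{4D^2}{k}=\frac{C_1}{Mk}.
\end{equation}
The map $\cF_0$ is nonexpansive in $\|\cdot\|_\cP$ and fixes $z^*$. So Steps 2 and 3 stay in the ball around $z^*$ of radius $\|z^k-z^*\|_\cP$. With \eqref{equiv}, this proves the first bound.

Lieder's theorem \cite{Lieder} states that, for a nonexpansive map $\cF_0$ of a Hilbert space with a fixed point $z^*$, the iteration in Step 2 satisfies
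\[
\|\zeta^j-\cF_0(\zeta^j)\|_\cP\le\frac{2}{j+1}\|\zeta^0-z^*\|_\cP .
\]
Taking $j=k-1$ and using \eqref{resid}, we get $\res(\hat z^k)\le4\sqrt M\,\|z^k-z^*\|_\cP/k$. The second bound follows from \eqref{phase1}.

Finally, let $\hat z^k=(\hat x,\hat y)$ and $(r_x,r_y)\in\cM(\hat z^k)$. By convexity and the saddle point property,
\begin{align*}
\cL_0(\hat x,\hat y)&\le\cL_0(x^*,\hat y)+\langle r_x,\hat x-x^*\rangle\le\mathrm{val}+\langle r_x,\hat x-x^*\rangle,\\
\cL_0(\hat x,\hat y)&=\cL_0(\hat x,y^*)-\langle r_y,\hat y-y^*\rangle\ge\mathrm{val}-\langle r_y,\hat y-y^*\rangle .
\end{align*}
Thus $|\cL_0(\hat z^k)-\mathrm{val}|\le\res(\hat z^k)\|\hat z^k-z^*\|$, and the Cauchy--Schwarz inequality gives the third bound.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

All examples in this section have $d=2$ and $\ell=1$, with
\[
x_v=(s_v,r_v),\qquad X_v=[-1,1]\times[-4,4],\qquad\theta_v=4|r_v|\ \text{on }X_v,\qquad h_v=0 .
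\]
We write $c_v=(c'_v,c''_v)$. Unless stated otherwise, the entries of $g$ are independent with the density $\rho_0$ of \eqref{rho0}. Note that $\rho_0\ge\frac14$ on $[-\frac12,\frac12]$.

\subsection{The exponents}

On any tree, and for $\omega\in[0,1]$, consider the constraints
\begin{equation}\label{ex}
\omega s_v+r_v=b_v,\qquad v\in\cV .
\end{equation}
These instances satisfy (A1)--(A3) with $\Lambda=16$ and $\phi=\phi_0$.

A \emph{sweep method} starts from $0$ and uses a fixed $\sigma$. Each new point is either a convex combination of earlier points or the image of an earlier point under \eqref{sweep}, with any $\mu\in[0,1/\sigma]$ and any $\cN\succ0$. The choices may be adaptive. This class contains Algorithm~\ref{alg} and the SL-MDD iteration of Remark~\ref{rem:slmdd}, with any averaging, anchoring or restarting.

\begin{proposition}\label{prop:lower}
Take \eqref{ex} with $\omega=0$. Then $\E\|z_\mu-z^*\|^2\ge T\mu/16$ for $0<\mu\le1$. If a sweep method produces $z$ with $k\ge1/\sigma$ sweeps, then
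\[
\E\|z-z^*\|^2\ge\frac{T}{32\sigma k},\qquad\E\res(z)^2\ge\frac{T}{128(\sigma k)^3}.
\]
\end{proposition}

\begin{proof}
Almost surely $s_v^*=-\operatorname{sign}c'_v$, while $s_{\mu,v}$ is the projection of $-c'_v/\mu$ onto $[-1,1]$. The event $|c'_v|\le\mu/2$ has probability at least $\mu/4$, and on it $|s_{\mu,v}-s^*_v|\ge\frac12$. Summing over the nodes proves the first claim.

A sweep replaces $s_v$ by the projection of $(1-\sigma\mu)s_v-\sigma c'_v$ onto $[-1,1]$. After $k$ sweeps we therefore have $|s_v|\le k\sigma|c'_v|$. The event $\frac1{4\sigma k}\le|c'_v|\le\frac1{2\sigma k}$ has probability at least $\frac1{8\sigma k}$. On this event $|s_v|\le\frac12$, so $|s_v-s_v^*|\ge\frac12$, and the $s_v$ component of every element of $\cM(z)$ equals $c'_v$. Both bounds follow.
\end{proof}

In particular, no sweep method has a linear rate in mean square. The next result shows that some modification of SL-MDD is needed to obtain the residual bound of Theorem~\ref{thm:rate}.

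\begin{proposition}\label{prop:plain}
Let $k\ge1$, and take \eqref{ex} with $\omega=k^{-1/2}$. Let $z$ be the result of $k$ iterations from $0$ of SL-MDD as in Remark~\ref{rem:slmdd}, with $\sigma=1$. Then $\E\res(z)^2\ge c_0T/k^2$ for an absolute constant $c_0>0$.
\end{proposition}

\begin{proof}
The nodes decouple and $\cN=(1+\omega^2)I$, so we drop the index $v$. With probability at least $(\omega/160)^2$, both $b/\omega$ and $c'/\omega$ lie in $[\frac1{40},\frac1{20}]$. On this event, $s^*=b/\omega$, $r^*=0$ and $y^*=c'/\omega$. Put $e_s=s-s^*$, $e_y=y-y^*$ and $\psi=(e_s-\omega e_y)+\mathrm i\,e_y$. Initially $r=0$ and $\frac1{40}\le|\psi|\le\frac1{10}$.

As long as $r=0$ and the bounds on $s$ are inactive, the iteration is
\[
e_y^+=e_y-\frac{\omega e_s}{1+\omega^2},\qquad e_s^+=e_s+\omega(2e_y^+-e_y),
\qquad\text{that is,}\qquad\psi^+=\frac{\psi}{1+\mathrm i\omega}.
\]
Then $|\psi|\le\frac1{10}$ persists, so $|s^+|\le\frac14$ and $|2y^+-y-c''|<4$. Hence $r^+=0$, and by induction the formula holds at every iteration. After $k$ iterations, $|\psi|^2\ge40^{-2}(1+1/k)^{-k}\ge40^{-2}/3$.

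The residual at the node has the components $-\omega e_y$ and $\omega e_s$, so its square is at least $\omega^2|\psi|^2/3$. Multiplying by the probability of the event and summing over the nodes gives $\E\res(z)^2\ge c_0T\omega^4$.
\end{proof}

\subsection{The dependence on the horizon}

One might expect random costs alone to stabilize the decisions. The last example shows that the polynomial dependence on $T$ fails without random right-hand sides, even for the primal part of Theorem~\ref{thm:path}.

\begin{proposition}\label{prop:exp}
For every $T\ge3$ there is an instance with the following properties. It satisfies (A1) and (A2) with $\Lambda=16$, it has $b=0$, and its cost vector is a deterministic vector plus independent entries with density $\rho_0$. At $\mu=2^{3-T}$,
\[
\E\|x_\mu-x^*\|^2\ge\tfrac1{32}=2^{T-8}\mu .
\]
\end{proposition}

\begin{proof}
Give every non-leaf node $m$ equally likely children, and impose
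\[
r_o=0,\qquad s_v-2s_{a(v)}-r_v=0\quad(v\ne o).
\]
Draw the costs with density $\rho_0$. Form two instances, labelled $\pm$, by adding $\pm2^{2-T}$ to the cost of $s_v$ at every leaf. Their data are at distance $2^{3-T}=\mu$.

Using the unshifted costs, define $\lambda_v=c'_v+2\sum_{a(w)=v}q_w\lambda_w$ from the leaves upward. For large $m$, Hoeffding's inequality and a union bound show that, with probability at least $\frac12$, the average of $c'$ over every group of siblings is at most $2^{-T-1}$ in absolute value. On this event $|\lambda_v|\le\frac32$ for all $v$.

For a feasible policy, let $\bar s$ be the mean of $s_v$ over the leaves and let $\varrho=\sum_vp_v|r_v|$. The constraints imply
\[
\sum_vp_vc'_vs_v=\lambda_os_o+\sum_vp_v\lambda_vr_v,\qquad|s_o-2^{1-T}\bar s|\le\varrho/2 .
\]
On the above event, the objective of instance $\pm$ is therefore at least
\[
2^{1-T}(\lambda_o\pm2)\bar s+\big(4-1-\tfrac32-\tfrac34\big)\varrho ,
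\]
with equality when $\varrho=0$. The feasible policy with $r=0$ and $s_v=\mp2^{t-T}$ at stage $t$ minimizes this expression. Hence every optimal policy has $s_v=\mp1$ at all leaves, and $\E\|x^*_+-x^*_-\|^2\ge2$.

By \eqref{lip}, $\|x_{\mu,+}-x_{\mu,-}\|\le1$. The triangle inequality shows that one of the two instances has $\E\|x_\mu-x^*\|^2\ge(\sqrt2-1)^2/4>\frac1{32}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied convex MSP problems with bounded data, recourse with a margin, and smoothly distributed costs and right-hand sides. For these problems the regularization error has a bound that is independent of the number of scenarios and polynomial in the horizon. The same is true of the number of sweeps that a single-loop method needs to approximate the optimal policy and its multipliers. The reason is identity \eqref{identity}, which replaces a product of sensitivities over many stages by an average of sensitivities at a single edge.

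The results have limits. They count sweeps, and each sweep still visits every node. They need smooth noise in all costs and right-hand sides, including those of the root, so they do not apply directly to the test problems of \cite{LSYY}. The constant $C$ is far too large to predict practical iteration counts. We do not know the best power of $T$, nor whether unmodified SL-MDD has a policy convergence rate with constants of the same kind.

\end{document}
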